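# The Price of Budget Balance in Network Auctions with Nested Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

A network auction has to make bidders invite their own competitors, and it should do so without a deficit. We determine how much welfare this costs when bidders are single-minded and their public bundles are laminar, that is, pairwise nested or disjoint. Values lie in $\{0\}\cup[1,H]$ for a fixed $H>1$, and the seller knows a bound $m$ on the number of participants who can be served together. Mechanisms may randomize, and must be individually rational, strategyproof and weakly budget balanced in expectation.

The best worst-case approximation ratio is $\Theta(m)$ for invitation-depressed monotone (ID-MON) allocations, $\Theta(m^{1/2})$ for invitation-promoted monotone (IP-MON) allocations, and $\Theta(m^{1/3})$ for unrestricted allocations, with constants depending on $H$. Thus a polynomial loss is unavoidable, and both monotone classes are polynomially suboptimal. The upper bounds hold on all directed networks. The lower bounds hold on trees and allow unlimited computation. Our IP-MON mechanism runs in polynomial time, while we claim no such bound for the cube-root mechanism. For general bundles over $k$ items, we also prove a lower bound of $\Omega(k^{1/6})$.

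## 1 Introduction

Auctions in social networks let a seller reach buyers she does not know, by giving every participant a reason to invite her neighbours [Li et al., 2017]. Their purpose is a better allocation in a larger market. The basic question is therefore how much of the welfare available in the network a seller can realize without losing money.

In classic auction theory, she can realize all of it. The VCG mechanism is efficient and has no deficit. For single-minded bidders the remaining obstacle is computation [Lehmann et al., 2002], and this disappears when the bundles form a hierarchy, such as national, regional and local licences [Rothkopf et al., 1998]. On networks, efficiency is incompatible with strategyproofness, individual rationality and budget balance [Li et al., 2020]. That impossibility leaves room for good approximations. For example, suppose that bidders want one of several identical units and that positive values lie in $[1,H]$. Offering a price of $1$ in breadth-first order then loses only a factor $H$.

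For combinatorial network auctions, much less is known. Guo et al. [2025] identified two implementable classes of allocation rules, ID-MON and IP-MON, and proposed to design auctions by searching within these classes. Their budget-balanced mechanism for single-minded bidders comes with no approximation guarantee, and they report two unsuccessful attempts at a better IP-MON rule. They also leave open the extension beyond deterministic allocations. This raises three questions. How much welfare can each class achieve? Is anything lost by staying inside them? And does budget balance permit a good approximation at all once items are complements? Appendix A discusses related work.

### 1.1 Our Contributions

We answer these questions for randomized mechanisms, public laminar bundles and values in $\{0\}\cup[1,H]$, where $H>1$ is fixed. The parameter $m$ is a known bound on the number of participants with pairwise disjoint bundles.

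| Allocation rule | Best ratio under IR, SP and WBB | Lower bound | Upper bound |
|---|---|---|---|
| ID-MON | $\Theta(m)$ | Theorem 4.1 | Theorem 4.1 |
| IP-MON | $\Theta(m^{1/2})$ | Theorem 4.2 | Theorem 4.3 |
| Unrestricted | $\Theta(m^{1/3})$ | Theorem 3.1 | Theorem 5.1 |

*Table 1: Worst-case ratios over laminar environments. Constants depend on $H$.*

(1) We prove that every mechanism loses a factor $\Omega(m^{1/3})$ in the worst case. The hard markets are critical branching processes. The laminar construction uses exponentially many items, and a non-laminar version gives $\Omega(k^{1/6})$ with $k$ items.

(2) We determine the power of both monotone classes. In particular, we give a polynomial-time IP-MON rule of optimal order $\sqrt m$, which is polynomially better than any budget-balanced ID-MON rule in the worst case.

(3) We match the general lower bound with a mechanism of ratio $2^{O(H)}m^{1/3}$. It compensates some inviters with allocation probability and others with money. For large $m$, its guarantee is out of reach of both monotone classes.

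Proofs not given in the main text appear in the appendix.

## 2 Preliminaries

### 2.1 Network Auction Model

A seller $s$ owns $k$ items. An *environment* is a finite set $U$ of potential bidders, each with a public nonempty bundle $S_i$. It is *laminar* if any two bundles are nested or disjoint. Bidder $i$ privately knows her value $v_i\in\{0\}\cup[1,H]$ for $S_i$ and her neighbour set $r_i\subseteq U$. She may report any value in this domain and invite any subset of $r_i$.

A profile $\theta$ consists of the seller's neighbours and the bidders' reports. Its *participants* are the bidders reachable from $s$ along invitations, and all others are *absent*. Participant $j$ *dominates* participant $i\ne j$ if every path from $s$ to $i$ passes through $j$. Domination is a strict partial order.

Let $\Theta_m$ be the set of profiles in which at most $m$ participants have pairwise disjoint bundles. It is closed under changing bids and withdrawing invitations, and $\Theta_k$ contains all profiles.

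**Definition 2.1.** A *mechanism* on $\Theta_m$ maps the participants' reports to a lottery over payments and over sets of participants with pairwise disjoint bundles. We write $f_i(\theta)$ for the winning probability of $i$, $p_i(\theta)$ for her expected payment, and $u_i(\theta)=v_if_i(\theta)-p_i(\theta)$. When the other reports are fixed, we write $f_i(v_i,r_i)$ and $u_i(v_i,r_i)$.

### 2.2 Strategyproof Network Auctions

**Definition 2.2.** A mechanism is *individually rational* (IR) if always $u_i(\theta)\ge0$. It is *weakly budget balanced* (WBB) if always $\sum_ip_i(\theta)\ge0$. It is *strategyproof* (SP) if $u_i(\theta)\ge v_if_i(\theta')-p_i(\theta')$ whenever $\theta'$ replaces $(v_i,r_i)$ by some $(v_i',r_i')$ with $r_i'\subseteq r_i$.

**Definition 2.3 (Approximation Ratio).** Let $\mathrm{SW}(\theta)=\sum_iv_if_i(\theta)$, and let $\mathrm{OPT}(\theta)$ be the largest total value of participants with pairwise disjoint bundles. The *ratio* of a mechanism is the least $\alpha$ such that $\mathrm{OPT}\le\alpha\cdot\mathrm{SW}$ on $\Theta_m$.

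The two notions of Guo et al. [2025] extend directly to winning probabilities.

**Definition 2.4 (ID-MON and IP-MON).** Suppose that every $f_i$ is nondecreasing in $v_i$. The allocation is *ID-MON* if every $f_i$ is nonincreasing in $r_i$ under inclusion, and *IP-MON* if every $f_i$ is nondecreasing in $r_i$.

## 3 Impossibility from Critical Cascades

### 3.1 The Cost of an Invitation

If a bidder can win by inviting nobody, then after she invites she must either keep a chance of winning or be paid. Payment is unaffordable when many bidders could make the same claim.

**Lemma 3.1.** Consider an IR, SP and WBB mechanism, a profile in $\Theta_m$, and $\rho$ participants who bid $0$ in it. Choose one of them, $j$, uniformly at random. With all other reports fixed,
$$(H-1)\,\mathbb E[f_j(1,\emptyset)]\le H\,\mathbb E[f_j(H,r_j)]+Hm/\rho .$$

*Proof.* Type $(H,r_j)$ may report $(1,\emptyset)$, so SP and IR give $u_j(H,r_j)\ge(H-1)f_j(1,\emptyset)$. Type $(0,r_j)$ may report $(H,r_j)$, so $u_j(0,r_j)\ge u_j(H,r_j)-Hf_j(H,r_j)$. In the given profile, utilities are nonnegative and, by WBB, sum to at most $\mathrm{SW}\le Hm$. Hence $\mathbb E[u_j(0,r_j)]\le Hm/\rho$. ∎

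We apply the lemma to *relays*. A relay is a sequence of $\rho$ potential bidders with the same bundle. One of them, chosen uniformly and independently, is its *carrier*. Unless stated otherwise, each member bids $0$ and invites the next one.

**Remark 1.** Deterministic mechanisms can be forced to a ratio of $m/H$. Take $m$ items and a relay of length $\rho>Hm/(H-1)$ that wants all of them. Its last member invites $m$ bidders of value $1$ who want one item each. A finite ratio requires $f_j(1,\emptyset)=1$ throughout the relay. By Lemma 3.1, some member wins with $(H,r_j)$, and she blocks everyone else.

### 3.2 A Lower Bound for All Mechanisms

**Theorem 3.1.** Let $d\ge2$ be an integer and $m\ge2d^3$. There is a laminar environment in which every IR, SP and WBB mechanism on $\Theta_m$ has ratio at least $\frac{H-1}{4H(H+1)}\,d$.

The proof draws the market from a branching process with mean offspring one. Consider a long invitation path of bidders with nested bundles. If any one of them stops inviting, she looks exactly like a typical terminal bidder of a typical market. A mechanism that serves terminal bidders well therefore owes something to the whole path, although only one bidder on it can win.

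**Corollary 3.1.** Let $d\ge2$ be an integer and $k\ge16d^6$. There is an environment with $k$ items, not necessarily laminar, in which every IR, SP and WBB mechanism on $\Theta_k$ has ratio at least $\frac{H-1}{8H(H+1)}\,d$. The profiles used are trees with at most $4d^7$ participants.

## 4 Monotonicity and Efficiency

### 4.1 Gates

Fix a laminar environment and a linear order $<$ on $U$. Write $i\prec j$ if $S_i\subsetneq S_j$, or if $S_i=S_j$ and $i<j$. The words *above* and *below* always refer to this order, never to the network. Two bidders conflict exactly when they are comparable, and the bidders above any given one form a chain. We write $i\parallel j$ for incomparability and ${\downarrow}j=\{i:i\preceq j\}$.

A participant is *active* if her bid is positive, and a *leaf* if she is minimal among the active participants. The *mass* $\mu(X)$ of a down-closed set $X\subseteq U$ is its number of leaves. Equivalently, it is the largest size of an antichain of active participants in $X$. Put $\mu_j=\mu({\downarrow}j)$ and $\mu=\mu(U)$. Then $\mu\le m$ and $\mathrm{OPT}\le H\mu$.

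Write $\theta'\sqsubseteq\theta$ if every participant of $\theta'$ participates in $\theta$ with the same bid and at least the same invitations. Masses are nondecreasing along $\sqsubseteq$. A *cut* of $j$ is a profile obtained from $\theta$ by replacing $r_j$ with a subset, possibly $r_j$ itself.

**Definition 4.1 (Gate).** A participant $b$, active or not, is a *gate* if $\mu_b\ge1$ and she dominates every active participant $i\prec b$.

Every leaf is a gate. Gates are useful because they behave predictably under cuts, even when the network has cycles.

**Lemma 4.1.** Let $\theta'$ be a cut of $j$ in $\theta$.

1. If $j$ is active, the gates $b\succeq j$ are the same in $\theta$ and $\theta'$.
2. Let $b\ne j$ be a participant of $\theta$ who does not dominate $j$. Then $b$ and the bidders she dominates in $\theta$ either all participate in $\theta'$ or are all absent. They can be absent only if $j$ dominates $b$.
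3. If a participant $j'$ of $\theta$ is absent from $\theta'$, then $\theta'\sqsubseteq\theta''$ for every cut $\theta''$ of $j'$ in $\theta$.

The *active* gates form a forest $\Gamma$ under $\prec$. We attach its roots to a virtual vertex $\top$ above all bidders, with $\mu_\top=\mu$. For $j\in\Gamma$ with parent $P$, define the *side region* and its mass by
$$X_j=\{i\in U:i\prec P,\ i\parallel j\},\qquad \sigma_j=\mu(X_j)=\mu_P-\mu_j .$$
The set $X_j$ is down-closed, and $\Gamma\cap X_j$ consists of the subtrees of the siblings of $j$. The *path* of $j$ is the sequence $a_1\succ\dots\succ a_t=j$ of active gates at or above her. Along it,
$$\sum_{g=1}^t\sigma_{a_g}\le m. \tag{1}$$
By Lemma 4.1(1), a cut of $j$ changes neither her path nor its side regions, although it may lower their masses.

All our mechanisms have the following form.

**Lemma 4.2.** Give each participant $j$ numbers $x_j,z_j\ge0$ that do not depend on her bid. Suppose that $z_j$ and $x_j+z_j$ are nondecreasing in $r_j$, and that the $x_j$ sum to at most $1$ on every chain of active participants. Then there is an IR and SP mechanism in which:

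- each active $j$ wins with probability $x_j$, and inactive bidders never win;
- each winner pays $1$;
- each participant $j$ receives a subsidy of $(H-1)z_j$.

If all $z_j=0$, this mechanism is IP-MON and WBB.

To make $x_j$ and $z_j$ independent of $v_j$, *we always evaluate them as if $j$ were active*.

### 4.2 Invitation-Depressed Monotone Allocation

**Theorem 4.1.** Every laminar environment has an IR, SP and WBB mechanism on $\Theta_m$ with an ID-MON allocation and ratio at most $Hm$. For every $m$, there is a laminar environment in which all such mechanisms have ratio at least $\frac{H-1}{2H(H+1)}\,m$.

In the worst case, a budget-balanced ID-MON rule is thus no better, up to a constant, than serving a single bidder.

### 4.3 Invitation-Promoted Monotone Allocation

**Theorem 4.2.** Let $d\ge2$ be an integer and $m\ge8d^2$. There is a laminar environment in which every IP-MON allocation on $\Theta_m$ has ratio at least $d/16$, even when all values equal $1$.

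To match this bound, call $j\in\Gamma$ a *head* if her parent is $\top$ or $\sigma_j>0$. Let $D_j$ be the number of heads on her path. The *head of a leaf* is the lowest head on that leaf's path. It has mass $1$, so distinct leaves have distinct heads.

**Algorithm 1: Square-Root Gate (SRG) Mechanism**

1. Set $q=\lceil\sqrt m\rceil$ and compute $\Gamma$.
2. For $j\in\Gamma$, set $e_j=1$ if in some cut of $j$ she is a head with $D_j\le q$. Otherwise set $e_j=0$.
3. Set $x_j=\frac14\left(\frac{\sigma_j}{m}+\frac{e_j}{q}\right)$ for $j\in\Gamma$, and $x_j=0$ for $j\notin\Gamma$.
4. Apply Lemma 4.2 with $z=0$.

The second term serves the heads of shallow leaves. The first exploits the many side branches that a deep leaf has along her path.

**Theorem 4.3.** In every laminar environment, SRG is IR, SP, WBB and IP-MON on $\Theta_m$. It has ratio at most $4H\lceil\sqrt m\rceil$ and runs in polynomial time.

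## 5 Network Auction with Subsidies

We now reach the cube root in laminar environments. Put $c=\lceil m^{1/3}\rceil$ and $Z=64c$.

**Definition 5.1.** A *bush root* is a gate $j\in\Gamma$ with $2\le\mu_j\le Z$ such that every active gate above her has mass greater than $Z$. A leaf is *bare* if she lies below no bush root.

One rule handles markets with many bare leaves, without subsidies. A second rule serves bush roots, and pays large gates who could become bush roots by withholding invitations.

### 5.1 Markets with Many Bare Leaves

For down-closed sets $X,Y$ and a leaf $w$, let $\mathrm{off}(Y,w)$ be the number of maximal elements of $\{i\in\Gamma\cap Y:i\parallel w\}$. This counts the branches in $Y$ off the path of $w$. Define
$$\omega(X,Y)=\max\{\mathrm{off}(Y,w):w\text{ is a leaf in }X\},$$
with value $0$ if $X$ has no leaf.

**Lemma 5.1.** For fixed down-closed $X$ and $Y$, $\omega(X,Y)$ is nondecreasing along $\sqsubseteq$.

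Call $j\in\Gamma$ *rich* if $\omega(X_j,X_j)\ge3c$. Let $\varepsilon_j=1$ if $j$ is rich and her path has at most $c$ rich gates, and $\varepsilon_j=0$ otherwise.

For $j\prec a$ in $\Gamma$, call $j$ *$a$-marked* if $\omega(X_j,{\downarrow}a)\ge2c$. In that case let $\pi_a(j)=2^{-n}$, where $n$ counts the $a$-marked gates strictly between $a$ and $j$. Otherwise let $\pi_a(j)=0$. Define
$$y_j=\frac{\sigma_j}{m}+\frac{\varepsilon_j}{c}+\sum_{a\in\Gamma,\ a\succ j}\frac{\sigma_a}{m}\,\pi_a(j). \tag{2}$$
Let $\hat y_j$ be the maximum of $y_j$ over the cuts of $j$ in which $\mu_j\le Z$ and $\sigma_j\ge c$. It is $0$ if there is no such cut or if $j\notin\Gamma$.

**Lemma 5.2.** Along every path in $\Gamma$, $\sum y_j\le4$ and $\sum\hat y_j\le264$.

**Lemma 5.3.** If $\mu>Z$ and more than $\mu/4$ leaves are bare, then $\sum_{j\in\Gamma}\hat y_j\ge\mu/(8c)$.

### 5.2 Markets with Few Bare Leaves

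Serving bush roots in proportion to their mass can require subsidies of the same order as the revenue. We separate the two by counting over several scales. Put
$$T=\lceil288(H-1)\rceil,\qquad Z_l=2^{l+2}Z\quad(1\le l\le T),\qquad W=Z_T .$$

Here we use the forest of *all* gates, including inactive ones. For a gate $b$, let $b^+$ be the lowest gate above her and put $\tau_b=\mu_{b^+}-\mu_b$. If there is no such gate, put $\tau_b=\infty$. Call $b$ an *$l$-jump* if $\mu_b\le Z_l\le4\tau_b$.

Let $\phi_j$ be the number of scales $l$ for which some gate $b\succeq j$ is an $l$-jump. Define $\psi_j=\mu_j\phi_j$ for bush roots, and $\psi_j=0$ otherwise. For every participant $j$, let $\hat\psi_j$ be the maximum of $\psi_j$ over her cuts, evaluated as if she were active.

**Lemma 5.4.** If at most $\mu/4$ leaves are bare, then $\sum_{j\in\Gamma}\psi_j\ge T\mu/12$.

**Lemma 5.5.**

1. On every chain of active participants, $\sum_{j:\mu_j\le W}\hat\psi_j\le3TW$.
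2. Over all participants, $\sum_{j:\mu_j>W}\hat\psi_j\le24\mu$.

The bound in Lemma 5.4 grows with $T$ and the bound in Lemma 5.5(2) does not. This is what balances the budget.

### 5.3 The Mechanism

**Algorithm 2: Cube-Root Gate (CRG) Mechanism**

1. Set $\eta=1/(9TW)$.
2. For each participant $j$, treated as active, compute
$$x_j=\frac{\mathbf 1[j\text{ is a root of }\Gamma]}{3}+\frac{\hat y_j}{792}+\eta\hat\psi_j\mathbf 1[\mu_j\le W],\qquad z_j=\eta\hat\psi_j\mathbf 1[\mu_j>W].$$
3. Apply Lemma 4.2.

**Theorem 5.1.** In every laminar environment, CRG is IR, SP and WBB on $\Theta_m$, with ratio at most $108HW=2^{O(H)}m^{1/3}$.

*Proof.* Being a root of $\Gamma$ does not depend on $r_j$, by Lemma 4.1(1). The quantities $\hat y_j$, $\hat\psi_j$ and $\mu_j$ are nondecreasing in $r_j$. Hence so are $z_j$ and $x_j+z_j$. By Lemmas 5.2 and 5.5(1), each of the three terms of $x_j$ sums to at most $1/3$ on a chain. So Lemma 4.2 applies.

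Let $Q$ be the expected number of winners. If $\mu=0$, there is no welfare to achieve and no subsidy. Otherwise one of three cases holds.

- If $\mu\le Z$, the first term gives $Q\ge1/3$.
- If $\mu>Z$ and more than $\mu/4$ leaves are bare, Lemma 5.3 gives $Q\ge\mu/(6336c)$.
- If at most $\mu/4$ leaves are bare, Lemma 5.4 gives $Q\ge\eta T\mu/12$, because bush roots have mass at most $W$.

Since $W\ge8Z=512c$, all three cases give $Q\ge\mu/(108W)$. The ratio follows from $\mathrm{SW}\ge Q$ and $\mathrm{OPT}\le H\mu$. The winners pay $Q$ in expectation. By Lemma 5.5(2), subsidies total at most $24(H-1)\eta\mu\le\mu/(108W)\le Q$. ∎

**Remark 2.** When $Q>0$, each subsidy can be multiplied by the realized number of winners divided by $Q$. This preserves all expectations, and makes IR and WBB hold for every outcome of the lottery.

## 6 Discussion

With bounded positive values, identical units for unit-demand bidders can be sold on a network at a constant loss in welfare. Nested bundles force a polynomial loss, and its exponent is $1$, $1/2$ or $1/3$ according to how invitations may affect the allocation.

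Several questions remain. Our upper bounds use laminarity, and the optimal exponents for general bundles, in terms of $m$ or $k$, are open. CRG maximizes over subsets of invitations and its ratio is exponential in $H$, so a faster mechanism with better constants would be useful. Finally, our lower bounds use dominant strategies and do not cover Bayesian incentive compatibility.

## A Omitted Related Work

Li et al. [2017] showed that VCG runs a deficit on a line of zero-valued bidders. Our relays use the same source of expense. Li et al. [2020] characterized deterministic single-item mechanisms and introduced the monotonicity now called ID-MON. Guo et al. [2025] introduced IP-MON. Comparing a bidder with the market that she does not dominate is a standard device [Li et al., 2017; Kawasaki et al., 2020; Guo et al., 2025], and gates adapt it to nested bundles.

Liu et al. [2022] and Fang et al. [2023] obtain strategyproof multi-unit auctions by localizing competition. Fang et al. [2024] and Li et al. [2024] give combinatorial frameworks, and the former compare welfare with an auction among the seller's neighbours. Zhang et al. [2026] use randomization to obtain expected welfare at least $v_{\max}^2/2$ for one item with values in $[0,1]$, and also treat identical units. We know of no earlier polynomial lower bound for randomized network auctions with a bounded ratio between positive values.

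Two proof ideas come from other areas. Viewing a branching process from a distinguished path is the size-biasing method, as in Lyons et al. [1995]. The bundle sequence in Theorem 4.1 is a nested-interval construction of the kind used against online algorithms [Bachmann et al., 2013].

## B Omitted Contents from Section 3

We use one standard estimate. Let $\xi_0=1,\xi_1,\dots$ be the generation sizes of a branching process with $\mathrm{Binomial}(d,1/d)$ offspring. Then $\mathbb E\xi_g=1$ and $\mathbb E\xi_g^2=1+g(1-1/d)$. By Cauchy–Schwarz, $\Xi=\sum_{g=0}^{d-1}\xi_g$ satisfies
$$\mathbb E\,\Xi=d,\qquad \mathbb E\,\Xi^2\le d^3. \tag{3}$$

### B.1 Proof of Theorem 3.1

**The market.** A *slot* is a word over $[d]$ of length between $1$ and $d$. The items are the words of length $d$. Each slot $a$ has a relay of length $\rho=dm$, whose bundle consists of the items with prefix $a$.

Each slot of length less than $d$ is *fertile* independently with probability $1/d$. All other slots are *sterile*. Reports are as follows.

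- The seller invites the first members of the $d$ slots of length one.
- In a sterile slot, the carrier reports $(1,\emptyset)$.
- In a fertile slot $a$, the carrier bids $H$, the relay runs to its end, and its last member invites the first members of $a1,\dots,ad$.

A slot is *reached* if all its proper nonempty prefixes are fertile. Let $M$ be the number of reached slots, and let $G$ be the event $M\le m$. On $G$ the profile lies in $\Theta_m$.

**The optimum is large.** The variable $M$ is distributed as $d\,\Xi$. By (3),
$$\mathbb E[M\mathbf 1_G]\ge\mathbb EM-\mathbb EM^2/m\ge d^2-d^5/m\ge d^2/2 .$$
At most $M/d\le M/2$ reached slots are fertile. The reached sterile slots have pairwise disjoint bundles, so
$$\mathbb E[\mathrm{OPT}\cdot\mathbf 1_G]\ge d^2/4. \tag{4}$$

**One path.** Draw an independent uniform word $w\in[d]^d$. Let $w_g$ be its prefix of length $g$, and $j_g$ the carrier of $w_g$. Define $\theta^g$ by forcing $w_1,\dots,w_{g-1}$ to be fertile and $w_g$ to be sterile. All other random choices are shared among these profiles.

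The number of reached slots in $\theta^g$ increases with $g$. Let $h$ be the last index for which it is at most $m$, with $h=0$ if there is none. Note that $h$ does not depend on the carriers.

For $g<h$, the participants' reports in $\theta^g$ arise from $\theta^h$ when $j_g$ reports $(1,\emptyset)$. Condition on everything except the carrier of $w_g$. Apply Lemma 3.1 to the version of $\theta^h$ in which this whole relay bids $0$. It gives
$$(H-1)\,\mathbb E[f_{j_g}(\theta^g)]\le H\,\mathbb E[f_{j_g}(\theta^h)]+H/d .$$
For $g=h$ this inequality is trivial. The bidders $j_1,\dots,j_h$ conflict pairwise, so their winning probabilities in $\theta^h$ sum to at most $1$. Summing over $g$ and averaging yields
$$\mathbb E\sum_{g\le h}f_{j_g}(\theta^g)\le\frac{2H}{H-1}. \tag{5}$$

**The whole market.** There are $d^g$ slots of length $g$. Each is reached and sterile with probability at most $d^{-(g-1)}$. Conditional on this event for a slot $a$, the market is distributed as $\theta^g$ given $w_g=a$.

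Hence sterile carriers of length $g$ contribute at most $d\,\mathbb E[f_{j_g}(\theta^g)\mathbf 1[g\le h]]$ to $\mathbb E[\mathrm{SW}\cdot\mathbf 1_G]$. The expected number of reached fertile slots is $d-1$, and each contributes at most $H$. By (5),
$$\mathbb E[\mathrm{SW}\cdot\mathbf 1_G]\le\frac{2Hd}{H-1}+Hd=\frac{H(H+1)}{H-1}\,d. \tag{6}$$
Dividing (4) by (6) proves the theorem. ∎

### B.2 Proof of Corollary 3.1

Take $m=2d^3$ and the same market. The proof of (6) only needs each slot's bundle to meet the bundles of its prefixes.

Use the item set $[2m]^2$, of size $16d^6$, and leave any further items unwanted. Give each slot an independent uniform label $\lambda(a)\in[2m]$ and the bundle
$$S_a=\big(\{\lambda(a)\}\times[2m]\big)\cup\{(\lambda(b),\lambda(a)):b\text{ is a proper nonempty prefix of }a\}.$$
This bundle meets $S_b$ for each such $b$, so (6) holds for every labelling.

On $G$, a reached sterile slot has a label shared with no other reached slot with probability at least $1/2$. Any two such slots have disjoint bundles. Their full rows differ, neither full row is the row of a prefix of the other slot, and their remaining items lie in different columns.

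So some fixed labelling satisfies $\mathbb E[\mathrm{OPT}\cdot\mathbf 1_G]\ge d^2/8$, and the ratio follows from (6). Every profile used has at most $m\rho=4d^7$ participants. ∎

## C Omitted Contents from Section 4

### C.1 Proof of Lemma 4.1

(1) A simple path to $j$ uses no edge out of $j$, so her dominators are the same in both profiles. If $b\succeq j$ is a gate in either profile, then $b=j$ or $b$ dominates $j$. The set of bidders reachable while avoiding $b$ therefore does not depend on $r_j$. In each profile, $b$ is a gate exactly when this set contains no active $i\prec b$.

(2) A simple path from $s$ to a bidder dominated by $b$ visits, after $b$, only bidders dominated by $b$. This part of the path avoids $j$ and survives the cut. Thus, if $b$ participates in $\theta'$, so does everyone she dominates. If she is absent, so are they. Finally, if $j$ does not dominate $b$, some path to $b$ avoids $j$.

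(3) Paths from $s$ in $\theta'$ use no edge out of $j'$, so they are also paths in $\theta''$. Every participant of $\theta'$ has her full invitation set in $\theta''$. ∎

We record two consequences. Fix a path $a_1\succ\dots\succ a_t$ in $\Gamma$. Each member dominates all later members. Call a cut of $a_g$ *closed* if $g=t$ or $a_{g+1}$ is absent from it, and *open* otherwise.

**(C1)** If $g<h$, a closed cut of $a_g$ precedes every cut of $a_h$ under $\sqsubseteq$. This follows from part 3.

**(C2)** Given open cuts of $a_g$ and $a_h$ with $g<h$, every participant of $\theta$ participates in at least one of them. A bidder absent from the second is dominated by $a_h$, hence by $a_{g+1}$. By part 2, she participates in the first.

### C.2 Proof of Lemma 4.2

Put $f_j=x_j$ for active $j$ and $f_j=0$ otherwise. Draw $\zeta$ uniformly from $[0,1)$, and let $j$ win when
$$\sum_{i\succ j}f_i\le\zeta<\sum_{i\succeq j}f_i .$$
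These intervals lie in $[0,1)$, and comparable bidders have disjoint intervals. So the lottery is feasible and has the required marginals.

For fixed invitations, bidder $j$ faces a posted price of $1$ and a subsidy independent of her bid. Truthful bidding is therefore optimal. Her utility is then $(H-1)z_j$ if $v_j=0$, and otherwise
$$(v_j-1)x_j+(H-1)z_j=(v_j-1)(x_j+z_j)+(H-v_j)z_j .$$
Both expressions are nonnegative and nondecreasing in $r_j$. This proves IR and SP. If $z=0$, payments are nonnegative and $f_j$ is nondecreasing in both $v_j$ and $r_j$. ∎

### C.3 Proof of Theorem 4.1

For the upper bound, apply Lemma 4.2 with $z=0$, with $x_j=1$ for the roots of $\Gamma$, and with $x_j=0$ otherwise. By Lemma 4.1(1), $x_j$ does not depend on $r_j$. Someone wins whenever $\mu\ge1$, so the ratio is at most $Hm$.

For the lower bound, take the items $\{0,1\}^m$. For each binary word $a$ of length less than $m$, create a relay of length $\rho=m^2$ that wants the items with prefix $a1$.

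Draw a uniform word $w\in\{0,1\}^m$. The network is one path from $s$ through the relays of the $m$ proper prefixes of $w$, in order of length. The carrier $j_g$ of the $g$-th relay bids $H$ if bit $g$ is $1$, and bids $1$ otherwise. This profile lies in $\Theta_m$.

Carriers of value $1$ have disjoint bundles, so $\mathbb E\,\mathrm{OPT}\ge m/2$. Carriers of value $H$ all want item $w$, so at most one of them wins.

Let $t_g=f_{j_g}(1,\emptyset)$. This variable is independent of bit $g$. Applying Lemma 3.1 to each relay whose bit is $1$, conditional on $w$ and the other carriers, gives
$$\mathbb E\sum_{g:\text{ bit }g=0}t_g=\mathbb E\sum_{g:\text{ bit }g=1}t_g\le\frac{H+m\cdot Hm/\rho}{H-1}=\frac{2H}{H-1}.$$
By ID-MON, a carrier $j_g$ of value $1$ wins with probability at most $t_g$. Thus $\mathbb E\,\mathrm{SW}\le\frac{2H}{H-1}+H=\frac{H(H+1)}{H-1}$, which gives the bound. ∎

### C.4 Proof of Theorem 4.2

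The bidders are the words over $[d]$ of length $0,\dots,d-1$. Each has value $1$ and wants the words of length $d-1$ that extend her own. The seller invites the empty word. Each bidder $a$ of length less than $d-1$ invites each $ai$ independently with probability $1/d$.

The number of participants is distributed as $\Xi$. Let $G$ be the event that it is at most $m$. A participant invites nobody with probability at least $(1-1/d)^d\ge1/4$, and such participants have disjoint bundles. By (3),
$$\mathbb E[\mathrm{OPT}\cdot\mathbf 1_G]\ge d/4-d^3/m\ge d/8 .$$

Draw an independent uniform $w\in[d]^d$, with prefixes $w_0,\dots,w_d$. For $0\le g\le d-1$, define $\theta^g$ by forcing the invitations $w_0\to\dots\to w_g$ and forbidding $w_g\to w_{g+1}$. All other choices are shared. Let $h$ be the last index for which $\theta^h$ has at most $m$ participants, with $h=-1$ if there is none.

For $g<h$, the profile $\theta^g$ arises from $\theta^h$ when $w_g$ withdraws one invitation. IP-MON and feasibility give
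$$\sum_{g\le h}f_{w_g}(\theta^g)\le\sum_{g\le h}f_{w_g}(\theta^h)\le1 .$$

Given $w_{g+1}=ai$, the profile $\theta^g$ is distributed as the market conditioned on $a$ participating and not inviting $ai$. That event has probability at most $d^{-g}$. Averaging over the $d^{g+1}$ pairs $(a,i)$ gives
$$\mathbb E\big[f_{w_g}(\theta^g)\mathbf 1[g\le h]\big]\ge\mathbb E\Big[\mathbf 1_G\sum_{|a|=g}f_a\Big(1-\frac{|r_a|}{d}\Big)\Big]\ge\mathbb E\Big[\mathbf 1_G\sum_{|a|=g}f_a\Big]-\frac1d .$$
The last step uses that participants of length $g$ send at most one invitation in total, in expectation. Summing over $g$ gives $\mathbb E[\mathrm{SW}\cdot\mathbf 1_G]\le2$. So the ratio is at least $d/16$. ∎

### C.5 Proof of Theorem 4.3

**Monotonicity.** Membership in $\Gamma$ does not depend on $r_j$. Both $\sigma_j$ and $e_j$ are nondecreasing in $r_j$.

**Feasibility.** Fix a path $a_1,\dots,a_t$. For each $g$ with $e_{a_g}=1$, choose a witnessing cut $\theta^g$. We show that there are at most $3q$ witnesses.

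Let $\theta^h$ be the last closed witness. By (C1), every bidder with a closed witness is a head on the path of $a_h$ in $\theta^h$. So there are at most $q$ closed witnesses.

Suppose there are at least two open witnesses, and let $g<h$ be the last two. Bidder $a_h$ is a head in $\theta^h$. Consider any $a_i$ with $i\le g$ that has an open witness. Either $i=1$, or $X_{a_i}$ contains an active participant of $\theta$. By (C2), that participant appears in $\theta^g$ or $\theta^h$. Hence $a_i$ is counted by $D_{a_g}(\theta^g)$ or by $D_{a_h}(\theta^h)$. So there are at most $2q$ open witnesses.

Together with (1), this gives $\sum_gx_{a_g}\le1$. Lemma 4.2 now yields IR, SP, WBB and IP-MON.

**Welfare.** A leaf $u$ lies in $X_j$ exactly when $j$ is a sibling of a gate on her path. Every head on that path, except possibly the first, has a sibling. Hence $\sum_j\sigma_j\ge\sum_u(D_u-1)$.

A leaf with $D_u>q$ thus contributes at least $q/m\ge1/q$ to $\sum_j\sigma_j/m$. For a leaf with $D_u\le q$, her head $j$ has $e_j=1$. Therefore $\mathrm{SW}\ge\sum_{j\in\Gamma}x_j\ge\mu/(4q)$.

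**Running time.** To compute $e_j$, it suffices to test cuts with at most one invitation. An active bidder in $X_j$ can be reached using at most one edge out of $j$, and deleting the other edges cannot increase $D_j$. Everything else follows from reachability tests and bundle comparisons. ∎

## D Omitted Contents from Section 5

### D.1 Proof of Lemma 5.1

Let $\theta'\sqsubseteq\theta$, and let $w'\in X$ be a leaf of $\theta'$. Let $i_1,\dots,i_p$ be the gates counted by $\mathrm{off}(Y,w')$ in $\theta'$. Choose leaves $w\preceq w'$ and $u_l\preceq i_l$ of $\theta$. Then $w\in X$, $u_l\in Y$ and $u_l\parallel w$. So some gate $b_l\succeq u_l$ is counted by $\mathrm{off}(Y,w)$ in $\theta$. It suffices to show that the $b_l$ are distinct.

Suppose $b_l=b_{l'}=b$ with $l\ne l'$. Then $b$ lies strictly above both of the incomparable bidders $i_l$ and $i_{l'}$. She dominates $i_l$ in $\theta$, so she participates in $\theta'$. Deleting edges preserves domination among the remaining participants, so she is an active gate of $\theta'$.

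Moreover $b\parallel w'$, because $b\succeq w'$ would give $b\succeq w$, and $b\prec w'$ would give $i_l\prec w'$. This contradicts the maximality of $i_l$. ∎

### D.2 Proof of Lemma 5.2

Fix a path $a_1,\dots,a_t$ and a set $J$ of indices. For $g\in J$, let $\theta^g$ be a cut of $a_g$. Suppose that $\theta^g\sqsubseteq\theta^h$ whenever $g<h$ in $J$. We claim that
$$\sum_{g\in J}y_{a_g}(\theta^g)\le4. \tag{7}$$
By Lemmas 4.1(1) and 5.1, if $a_g$ is rich or $a$-marked in $\theta^g$, she remains so in every later $\theta^h$. We bound the three terms of (2) separately.

- The first terms sum to at most $1$, by (1).
- The last bidder with $\varepsilon=1$ counts all earlier such bidders as rich gates on her path. There are thus at most $c$ of them, and the second terms sum to at most $1$.
- For fixed $a$, the $i$-th bidder with $\pi_a>0$ has $\pi_a\le2^{-(i-1)}$. The third terms therefore sum to at most $2\sum_a\sigma_a(\theta)/m\le2$.

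This proves (7). Taking every $\theta^g=\theta$ proves the first assertion.

Now choose a maximizing cut for each $g$ with $\hat y_{a_g}>0$. By (C1) and (7), the closed ones contribute at most $4$ in total.

Let $g$ be the first index with an open cut, if there is one. By Lemma 4.1(2), that cut keeps every active bidder in ${\downarrow}a_{g+1}$. Hence $\mu_{a_{g+1}}(\theta)\le Z=64c$. Every $h\ge g+2$ with $\hat y_{a_h}>0$ has $\sigma_{a_h}(\theta)\ge c$, and these masses sum to less than $\mu_{a_{g+1}}(\theta)$. So there are at most $63$ such indices, and at most $65$ open cuts. Each contributes at most $4$, by (7). The total is at most $264$. ∎

### D.3 Proof of Lemma 5.3

**Step 1: at least $3\mu/16$ leaves have a rich head.** Let $j$ be the head of a bare leaf, with parent $P$. Then $\mu_P>Z$. This is assumed when $P=\top$. Otherwise $\mu_P\ge2$, and $\mu_P\le Z$ would put the leaf below a bush root.

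If $j$ is not rich, assign her to a minimal element $b\preceq P$ of $\{b\in\Gamma\cup\{\top\}:\mu_b>Z\}$. There are at most $\mu/Z$ such minimal elements.

Suppose $n\ge1$ heads are assigned to $b$, and let $j$ be one with the highest parent. Since $\mu_j=1<\mu_b$, there is a leaf $w\prec b$ in $X_j$. The other $n-1$ heads lie in $X_j$, and their parents are above $w$. At most one of these heads is on the path of $w$, and the rest are counted by $\mathrm{off}(X_j,w)$. Thus $n-2<3c$, so $n\le4c$.

At most $4c\mu/Z=\mu/16$ bare leaves therefore lack a rich head. This proves the step.

**Step 2: the siblings of a rich gate.** Let $\Gamma'=\{j\in\Gamma:\sigma_j\ge c\}$. For $a\in\Gamma$, put
$$\Pi_a=\mathbf 1[a\in\Gamma']+\sum_{j\in\Gamma',\ j\prec a}\pi_a(j).$$
We claim that if $b$ is rich, the values $\Pi_a$ of her siblings sum to at least $c$. If she has at least $c$ siblings, they all belong to $\Gamma'$ and the claim holds.

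Otherwise, take a leaf $w\in X_b$ with $\mathrm{off}(X_b,w)\ge3c$, and let $a\succeq w$ be a sibling of $b$. Then $\mathrm{off}({\downarrow}a,w)\ge2c$. Call any leaf of ${\downarrow}a$ with this last property a *target*.

Walk down $\Gamma$ from $a$, always choosing uniformly among the children whose subtree contains a target. Say that the walk *passes* $j$ if it visits the parent of $j$ but not $j$. The walk ends at a target, so it passes at least $2c$ pairwise incomparable gates. List them from the top. The side region of each contains all later ones, so the first $c$ belong to $\Gamma'$.

A gate $j$ can be passed only if she is $a$-marked. Each $a$-marked gate strictly between $a$ and $j$ has a sibling whose subtree contains a target. The walk therefore moves from her parent to her with probability at most $1/2$. Hence $j$ is passed with probability at most $\pi_a(j)$. Taking expectations gives $\Pi_a\ge c$.

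**Step 3: summation.** The first and third terms of (2), summed over $\Gamma'$, equal
$$\frac1m\sum_{a\in\Gamma}\sigma_a\Pi_a=\frac1m\sum_{u\text{ leaf}}\ \sum_{b\text{ on the path of }u}\ \sum_{a\text{ sibling of }b}\Pi_a .$$
Consider a leaf with a rich head $j$. If her path has more than $c$ rich gates, Step 2 shows that she contributes at least $c^2/m\ge1/c$ to this sum. Otherwise $\varepsilon_j=1$, and $j\in\Gamma'$ because she is rich. By Step 1, $\sum_{j\in\Gamma'}y_j\ge3\mu/(16c)$.

The active gates of mass greater than $Z$ are covered by at most $\mu/Z$ paths. By Lemma 5.2, their $y_j$ sum to at most $4\mu/Z=\mu/(16c)$. Every other $j\in\Gamma'$ has $\hat y_j\ge y_j$. Hence $\sum_{j\in\Gamma}\hat y_j\ge\mu/(8c)$. ∎

### D.4 Proof of Lemma 5.4

Fix $l$. We first show that at least $\mu/3$ leaves lie at or below an $l$-jump.

The maximal gates of mass at most $Z_l$ partition the leaves. Let $b$ be one of them. If she is an $l$-jump, all her leaves count. Otherwise $\tau_b<Z_l/4$, and $\mu_b+\tau_b>Z_l$ gives $\mu_b>3Z_l/4$.

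In that case, descend from $b$ in the forest of all gates, always to a child of largest mass. Stop when the mass first drops below $Z_l/2$. Every child left aside has at most half of her parent's mass, and that parent has mass at least $Z_l/2$. Such a child is an $l$-jump. So fewer than $Z_l/2<\frac23\mu_b$ leaves below $b$ fail to count.

It follows that at least $\mu/3-\mu/4=\mu/12$ leaves lie both at or below an $l$-jump $b$ and below a bush root $j$. These two gates are comparable. If $b\prec j$, then $\tau_b\le\mu_j\le Z<Z_l/4$, which is impossible. Thus $b\succeq j$, and scale $l$ is counted by $\phi_j$. Summing over $l$ gives $\sum_j\mu_j\phi_j\ge T\mu/12$, where $j$ ranges over the bush roots. ∎

### D.5 Proof of Lemma 5.5

Call a participant $j$ a *claimant* if $\mu_j>Z$ and $\hat\psi_j>0$. Fix invitations attaining $\hat\psi_j$. Let $\theta^j$ be the corresponding cut of $\theta$, with all bids unchanged, and put $\beta_j=\mu_j(\theta^j)$. Masses and gates with no profile indicated refer to $\theta$.

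**Treating a claimant as active is harmless.** When made active in $\theta^j$, she is a bush root. So she has active bidders below her in both $\theta^j$ and $\theta$, and activating her changes no leaf and no mass. In particular, $2\le\beta_j\le Z$. By Lemma 4.1(1), she is a gate of $\theta$.

A gate $b\succ j$ of $\theta$ dominates all active bidders below $j$. The cut keeps some of these and loses others, so Lemma 4.1(2) forces $b$ to dominate $j$. Thus activating $j$ in $\theta$ destroys no gate above her, and it creates none. By Lemma 4.1(1), the gates $b\succeq j$ used in computing $\hat\psi_j$ are exactly those of $\theta$.

When $b^+$ exists, $\tau_b$ is the mass of the down-closed set $\{i\prec b^+:i\parallel b\}$, which a cut cannot increase. Therefore
$$\hat\psi_j\le\beta_j\cdot\#\{(b,l):b\succeq j\text{ is a gate},\ \mu_b(\theta^j)\le Z_l\le4\tau_b\}. \tag{8}$$

**A packing inequality.** Let $j_1,\dots,j_p\preceq b$ be claimants such that $j_h$ is absent from $\theta^{j_g}$ whenever $g<h$. Then
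$$\sum_{g=1}^p\beta_{j_g}\le2\mu_b(\theta^{j_p}). \tag{9}$$
To see this, let $g\ge2$. By Lemma 4.1(3), the leaves of $\theta^{j_{g-1}}$ in ${\downarrow}b$ are active in $\theta^{j_g}$. None lies in ${\downarrow}j_g$, because $j_g$ is a gate of $\theta$ who is absent from $\theta^{j_{g-1}}$. At most one lies above $j_g$.

Delete that leaf, if it exists, and add the $\beta_{j_g}$ leaves of $\theta^{j_g}$ below $j_g$. The result is an antichain, so
$$\mu_b(\theta^{j_g})\ge\mu_b(\theta^{j_{g-1}})+\beta_{j_g}-1 .$$
Also $\mu_b(\theta^{j_1})\ge\beta_{j_1}$. Since $\beta-1\ge\beta/2$ for $\beta\ge2$, (9) follows.

**Part 1.** Suppose that $j$ on the chain has $\mu_j\le Z$ and $\hat\psi_j>0$. She is an active gate. Every active gate above her has mass greater than $Z$ in one of her cuts, and hence in $\theta$. So there is at most one such $j$, and she contributes at most $TZ$.

The remaining contributors are claimants $j_1\succ\dots\succ j_p$ of mass at most $W$. They are active gates, so each dominates the later ones. If $j_h$ participated in $\theta^{j_g}$ with $g<h$, Lemma 4.1(2) would give $\beta_{j_g}\ge\mu_{j_h}>Z$. Thus (9) applies with $b=j_1$, and these bidders contribute at most $2TW$. The total is at most $3TW$.

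**Part 2.** For a gate $b$ with $\mu_b>W$ and a scale $l$, let $J_{b,l}$ be the set of claimants $j\preceq b$ with $\mu_j>W$ and $\mu_b(\theta^j)\le Z_l$.

Take distinct $j,j'\in J_{b,l}$ such that $j'$ does not dominate $j$. If $j'$ participated in $\theta^j$, Lemma 4.1(2) would give $\mu_b(\theta^j)\ge\mu_{j'}>W$. So $j'$ is absent from $\theta^j$, and $j$ dominates her. Hence domination orders $J_{b,l}$ linearly, and (9) gives $\sum_{j\in J_{b,l}}\beta_j\le2Z_l$. By (8), and because the $Z_l$ double,
$$\sum_{j:\mu_j>W}\hat\psi_j\le\sum_{b}\ \sum_{l:Z_l\le4\tau_b}2Z_l\le4\sum_{b}\min(4\tau_b,W),$$
where $b$ ranges over the gates of mass greater than $W$.

These gates form a forest with at most $\mu/W$ minimal elements. At most $2\mu/W$ of them are roots of this forest or have a sibling in it. Together they contribute at most $2\mu$ to the last sum.

Every other $b$ is the only child of $b^+$ with mass greater than $W$. For each leaf counted by $\tau_b$, the lowest gate above her of mass greater than $W$ is then $b^+$. So these sets of leaves are disjoint for different $b$, and such gates contribute at most $4\mu$. The total is at most $4(2\mu+4\mu)=24\mu$. ∎
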